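\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\bH}{\mathbf H}
\newcommand{\bW}{\mathbf W}
\newcommand{\tW}{\tilde{\mathbf W}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{A Short Proof of Small-Gain Contraction for\\ Continuous Policy and Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Feng, Shao and Wang that, under four coupling bounds and a small-gain condition, continuous policy--value iteration contracts exponentially. The proof applies Young's inequality twice and adds the results. It is linear in the four bounds, so one computation gives almost sure contraction when they hold along paths, and mean-square contraction when they hold in expectation and second moments are locally bounded. Wasserstein-2 contraction follows when the bounds hold for every synchronous coupling of the two solutions. The weight and the rate are those of the original theorem. A linear--quadratic example shows that bounds in expectation alone do not give the almost sure conclusion.
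\end{abstract}

\noindent\textbf{Keywords.} Stochastic control; Policy iteration; Langevin dynamics; Synchronous coupling; Small-gain condition.

\section{Introduction}

Classical policy iteration alternates between evaluating a control and improving it \citep{PB79,KSS20}. \citet{FW26} let the two steps run at the same time for relaxed control problems, and \citet{FSW26} carried the scheme over to classical controls. In that setting the control follows a Langevin equation, and the value follows an ordinary differential equation driven by the control. The main result of \citet[Theorem 11]{FSW26} concerns two copies of this system with the same noise. They approach each other at an explicit exponential rate, provided that each equation is dissipative and their mutual influence satisfies a small-gain condition.

The original proof estimates two second moments by the Cauchy--Schwarz inequality, first in Euclidean space and then in $L^2$. This leaves a product of square roots of moments. The estimates are combined with a free weight, which is tuned until a quadratic form becomes semidefinite, and an integrability check and Gronwall's lemma finish the argument. Closely related results come from contraction theory. \citet[Section 3]{PTS09} obtain the same formula for the rate, for differentiable drifts, from an eigenvalue estimate for a block Jacobian. \citet[Section VI]{DJB22} treat networks of contracting systems by weak pairings and diagonal stability of a gain matrix. Both works impose pointwise conditions on the drift.

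In this paper we prove the theorem from the inequality
\begin{equation}\label{eq:young}
2\langle y,e\rangle\le c\|y\|^2+c^{-1}\|e\|^2,\qquad c>0,
\end{equation}
used once for each equation. In each case $c$ is the amount by which the dissipation rate of that equation exceeds the claimed contraction rate. The two resulting lines, \eqref{eq:line1} and \eqref{eq:line2}, add up to exactly the required estimate. No product of norms appears, so there is no quadratic form, matrix or optimization to deal with. The argument is also linear in the hypotheses and therefore passes unchanged through an expectation. Theorem \ref{thm:main} thus covers both pathwise bounds, for which the moment hypothesis of the original theorem is not needed, and bounds in expectation along the iteration.

The synchronous coupling and the weighted distance are taken from \citet{FSW26}. Adding dissipation inequalities of subsystems is an idea of \citet{Willems72}; see \citet{DIW11} for its small-gain form. Absorbing an interaction term by \eqref{eq:young} is standard as well. Our contribution is the choice of constants with which these tools give the stated rate in two lines.

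Section \ref{sec:setup} recalls the control problem and the iteration. Section \ref{sec:conv} contains the proof and a corollary on annealed temperatures. Section \ref{sec:ex}, which the proof does not use, explains why the coupling bounds should be imposed along the iteration and why the two forms of the hypothesis have different conclusions.

\section{Infinite Horizon Stochastic Control Problem}\label{sec:setup}

An agent steers a diffusion $dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t$ in $\R^d$ with a control in $\R^n$, so as to maximize $\E\int_0^\infty e^{-\beta t}f(X_t,u_t)\,dt$, where $\beta>0$. The Hamiltonian is
\[
\bH(x,u,v_x,v_{xx})=f(x,u)+b(x,u)^\top v_x+\tfrac12\mathrm{Tr}\big[\sigma\sigma^\top(x,u)\,v_{xx}\big].
\]
Fix a state $x$. At iteration time $\tau$, the scheme of \citet{FSW26} keeps a control $u_\tau\in\R^n$ and a vector $\bW^\tau=(v^\tau,v^\tau_x,v^\tau_{xx},\partial_xu_\tau,\partial^2_{xx}u_\tau)\in\R^N$, where $v^\tau$ is the current value. The pair $Z_\tau=(u_\tau,\bW^\tau)$ evolves by
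\begin{equation}\label{eq:Z}
du_\tau=F(Z_\tau)\,d\tau+\sqrt{2\lambda(\tau)}\,dB_\tau,\qquad d\bW^\tau=G(Z_\tau)\,d\tau,
\end{equation}
with
\[
F(u,\bW)=\nabla_u\bH(x,u,v_x,v_{xx}),\qquad G(u,\bW)=-\beta\bW+\cG(x,u,\bW).
\]
Here $B$ is an $n$-dimensional Brownian motion, and the temperature $\lambda\ge0$ is deterministic, measurable and locally bounded. The first component of $\cG$ is $\bH$, and the others come from differentiating the value and control equations in $x$. As in the original theorem, \eqref{eq:Z} is regarded as a closed system on $\R^n\times\R^N$. The form of the drifts plays no role in Section \ref{sec:conv}, where $F$ and $G$ may be any Borel maps.

\begin{definition}
A solution is a continuous process $Z$, with $Z_0$ independent of $B$, that satisfies the integral form of \eqref{eq:Z} almost surely. Two solutions $Z,\tilde Z$ with the same $B$ form a synchronous pair. A recoupling of this pair is a synchronous pair $Z',\tilde Z'$, driven by some $B'$, such that $(Z',B')$ has the law of $(Z,B)$ and $(\tilde Z',B')$ has the law of $(\tilde Z,B)$.
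\end{definition}

Whether $Z$ is a solution depends only on the law of $(Z,B)$.

\section{Convergence analysis}\label{sec:conv}

Let $\kappa>0$, $L_{VV}\in\R$, $L_{uV}>0$ and $L_{Vu}\ge0$ be constants, which may depend on $x$, and put $m=\beta-L_{VV}$. For two points $z=(u,\bW)$ and $\tilde z=(\tilde u,\tW)$, write $a=u-\tilde u$ and $w=\bW-\tW$. In terms of $F$ and $G$, the four coupling bounds are
\begin{align}
\langle w,\,G(u,\bW)-G(u,\tW)\rangle&\le-m\|w\|^2,\tag{H1}\label{H1}\\
\|G(u,\tW)-G(\tilde u,\tW)\|^2&\le L_{uV}^2\|a\|^2,\tag{H2}\label{H2}\\
\langle a,\,F(u,\bW)-F(\tilde u,\bW)\rangle&\le-\kappa\|a\|^2,\tag{H3}\label{H3}\\
\|F(\tilde u,\bW)-F(\tilde u,\tW)\|^2&\le L_{Vu}^2\|w\|^2.\tag{H4}\label{H4}
\end{align}

\begin{assumption}\label{ass}
The synchronous pair $Z,\tilde Z$ satisfies one of the following conditions.
\begin{itemize}
\item[\textup{(P)}] Almost surely, \eqref{H1}--\eqref{H4} hold at $(z,\tilde z)=(Z_\tau,\tilde Z_\tau)$ for all $\tau\ge0$.
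\item[\textup{(M)}] For each $\tau\ge0$, \eqref{H1}--\eqref{H4} hold at $(Z_\tau,\tilde Z_\tau)$ with expectations on both sides, and both solutions satisfy
\begin{equation}\label{eq:mom}
\sup_{\tau\le T}\E\big[\|Z_\tau\|^2+\|F(Z_\tau)\|^2+\|G(Z_\tau)\|^2\big]<\infty\quad\text{for all }T>0.
\end{equation}
\end{itemize}
\end{assumption}

Assumption 10 of \citet{FSW26} requires the four bounds, with expectations on both sides, for all arguments. Since deterministic arguments are allowed, it implies (P) for every synchronous pair. In their applications the bounds are used in expectation along the iteration, which is (M).

For $c\ge0$, let $\|(u,\bW)\|_c^2=\|u\|^2+c\|\bW\|^2$ and
\[
\cW_{2,c}(\mu,\nu)^2=\inf_{\gamma\in\Pi(\mu,\nu)}\int\|z-\tilde z\|_c^2\,\gamma(dz,d\tilde z)\in[0,\infty],
\]
where $\Pi(\mu,\nu)$ is the set of probability measures with marginals $\mu$ and $\nu$.

\begin{theorem}\label{thm:main}
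Assume the small-gain condition $\kappa m>L_{uV}L_{Vu}$, and set
\[
\alpha=\frac{L_{Vu}}{L_{uV}},\qquad
\rho=\frac{\kappa+m}{2}-\sqrt{\Big(\frac{\kappa-m}{2}\Big)^2+L_{uV}L_{Vu}}\,.
\]
Let $Z,\tilde Z$ be a synchronous pair with laws $\cL_\tau,\tilde\cL_\tau$ at time $\tau$, and let $\Phi_\tau=\|Z_\tau-\tilde Z_\tau\|_\alpha^2$. Then $\rho>0$, and the following hold.
\begin{itemize}
\item[\textup{(i)}] Under \textup{(P)}, almost surely $\Phi_\tau\le e^{-2\rho\tau}\Phi_0$ for all $\tau\ge0$.
\item[\textup{(ii)}] Under \textup{(M)}, $\E\Phi_\tau\le e^{-2\rho\tau}\E\Phi_0$ for all $\tau\ge0$.
\item[\textup{(iii)}] If every recoupling of the pair satisfies Assumption \ref{ass}, then for all $\tau\ge0$,
\[
\cW_{2,\alpha}(\cL_\tau,\tilde\cL_\tau)\le e^{-\rho\tau}\,\cW_{2,\alpha}(\cL_0,\tilde\cL_0).
\]
\end{itemize}
In particular, if \eqref{H1}--\eqref{H4} hold for all $z,\tilde z$, then the conclusions of \textup{(i)} and \textup{(iii)} hold for every synchronous pair.
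\end{theorem}

The last sentence is Theorem 11 of \citet{FSW26}, with $\alpha^*=\alpha$ and $\rho^*=\rho$, and without its hypothesis \eqref{eq:mom}.

\begin{proof}
Put $r=\kappa-\rho$ and $s=m-\rho$. The formula for $\rho$ says that $r,s\ge0$ and $rs=L_{uV}L_{Vu}$. The small-gain condition gives $m>0$ and $rs<\kappa m$, so $\rho>0$. We claim that \eqref{H1}--\eqref{H4} imply
\begin{equation}\label{eq:key}
D(z,\tilde z):=2\langle a,F(z)-F(\tilde z)\rangle+2\alpha\langle w,G(z)-G(\tilde z)\rangle+2\rho\big(\|a\|^2+\alpha\|w\|^2\big)\le0.
\end{equation}
If $L_{Vu}=0$, then $\alpha=0$ and $F(\tilde z)=F(\tilde u,\bW)$ by \eqref{H4}, so \eqref{eq:key} follows from \eqref{H3} and $\rho\le\kappa$. Otherwise $r,s>0$, $L_{Vu}^2/r=\alpha s$ and $\alpha L_{uV}^2/s=r$. Write $F(z)-F(\tilde z)$ as the sum of the differences in \eqref{H3} and \eqref{H4}, and apply \eqref{eq:young} with $c=r$ to the second one. Treat $G$ in the same way, using \eqref{H1}, \eqref{H2} and $c=s$. This gives
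\begin{align}
2\langle a,F(z)-F(\tilde z)\rangle&\le-2\kappa\|a\|^2+r\|a\|^2+\alpha s\|w\|^2,\label{eq:line1}\\
2\alpha\langle w,G(z)-G(\tilde z)\rangle&\le-2\alpha m\|w\|^2+\alpha s\|w\|^2+r\|a\|^2.\label{eq:line2}
\end{align}
Since $\kappa-r=m-s=\rho$, the sum of these two lines is \eqref{eq:key}.

The noise cancels in $Z-\tilde Z$, which is therefore absolutely continuous, and the chain rule gives
\begin{equation}\label{eq:int}
e^{2\rho\tau}\Phi_\tau=\Phi_0+\int_0^\tau e^{2\rho t}D(Z_t,\tilde Z_t)\,dt.
\end{equation}
Under (P) the integrand is nonpositive, which proves (i). Under (M), every vector used above is square integrable by \eqref{eq:mom}, \eqref{H2} and \eqref{H4}. We only added constant multiples of inequalities, so the same lines with $\E$ before each term give $\E D(Z_t,\tilde Z_t)\le0$. By \eqref{eq:mom}, Fubini's theorem applies to \eqref{eq:int}, which proves (ii).

For (iii) we use the usual gluing construction \citep[Chapter 1]{Villani09}. Draw $(\zeta,\tilde\zeta)$ from any $\gamma\in\Pi(\cL_0,\tilde\cL_0)$, and take an independent Brownian motion $B'$. Then draw $Z'$ from the conditional law of $Z$ given $(Z_0,B)=(\zeta,B')$, and $\tilde Z'$ from that of $\tilde Z$ given $(\tilde Z_0,B)=(\tilde\zeta,B')$. This is a recoupling with initial law $\gamma$. By (i) or (ii),
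\[
\cW_{2,\alpha}(\cL_\tau,\tilde\cL_\tau)^2\le\E\|Z'_\tau-\tilde Z'_\tau\|_\alpha^2\le e^{-2\rho\tau}\int\|z-\tilde z\|_\alpha^2\,d\gamma,
\]
and it remains to take the infimum over $\gamma$.
\end{proof}

Inequality \eqref{eq:key} also compares the noisy iteration with an equilibrium. This recovers the error estimate in Corollary 12 of \citet{FSW26}.

\begin{corollary}
Assume $\kappa m>L_{uV}L_{Vu}$, and let $z^*=(u^*,\bW^*)$ satisfy $F(z^*)=0$ and $G(z^*)=0$. Let $Z$ be a solution that satisfies \eqref{eq:mom} and is adapted to a filtration in which $B$ is a Brownian motion. If \eqref{H1}--\eqref{H4} hold in expectation at $(Z_\tau,z^*)$ for each $\tau$, then
\[
\E\|Z_\tau-z^*\|_\alpha^2\le e^{-2\rho\tau}\,\E\|Z_0-z^*\|_\alpha^2+2n\int_0^\tau e^{-2\rho(\tau-t)}\lambda(t)\,dt.
\]
\end{corollary}

\begin{proof}
By It\^o's formula, \eqref{eq:int} holds with $z^*$ in place of $\tilde Z$ after two terms are added on the right:
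\[
2n\int_0^\tau e^{2\rho t}\lambda(t)\,dt+2\int_0^\tau e^{2\rho t}\sqrt{2\lambda(t)}\,\langle u_t-u^*,dB_t\rangle.
\]
The stochastic integral has mean zero by \eqref{eq:mom}, and $\E D(Z_t,z^*)\le0$ as before.
\end{proof}

\begin{remark}
For general drifts, the four bounds allow no better rate. Take $n=N=1$, $L_{Vu}>0$, $F=-\kappa u+L_{Vu}\bW$ and $G=L_{uV}u-m\bW$. Then \eqref{H1}--\eqref{H4} hold everywhere. If $Z_0-\tilde Z_0=(L_{Vu},r)$, then $Z_\tau-\tilde Z_\tau=e^{-\rho\tau}(L_{Vu},r)$, so \textup{(i)} is an equality.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Global Coupling Bounds}

Theorem \ref{thm:main} asks for the bounds only along the solutions. This matters for the drifts of Section \ref{sec:setup}, because for them the global form of the hypothesis is never met.

\begin{proposition}
If $F=\nabla_u\bH$ and the first component of $\cG$ is $\bH$, then \eqref{H2} and \eqref{H3} cannot both hold for all $z,\tilde z$.
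\end{proposition}

\begin{proof}
By \eqref{H2}, $\bH$ would be $L_{uV}$-Lipschitz in $u$, so $\|F\|\le L_{uV}$. Then \eqref{H3} would give $\kappa\|u-\tilde u\|\le2L_{uV}$ for all $u,\tilde u\in\R^n$, which is impossible.
\end{proof}

\subsection{Linear-Quadratic Model}

The following model satisfies (M) with constants independent of $\tau$, while the conclusion of (i) fails. Take $d=n=1$, $b=u$, $\sigma=1$, $f=-u^2/2$, $\beta=2$ and $\lambda=1$, so that $F=-u+v_x$. If the control and the value do not depend on $x$, then $\bW=(v,0,0,0,0)$ and \eqref{eq:Z} reduces to
\[
du_\tau=-u_\tau\,d\tau+\sqrt2\,dB_\tau,\qquad dv^\tau=\big(-2v^\tau-\tfrac12u_\tau^2\big)\,d\tau.
\]
Start from the constant policies $u_0=1$ and $\tilde u_0=-1$, whose common value is $v^0=\tilde v^0=-1/4$. With $\eta_\tau=\sqrt2\int_0^\tau e^{-(\tau-t)}dB_t$, we have $u_\tau=\eta_\tau+e^{-\tau}$, $\tilde u_\tau=\eta_\tau-e^{-\tau}$ and $a_\tau=2e^{-\tau}$.

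Along this pair, \eqref{H1}, \eqref{H3} and \eqref{H4} hold pathwise with $m=2$ and $\kappa=L_{Vu}=1$. The left side of \eqref{H2} equals $\frac14(u_\tau^2-\tilde u_\tau^2)^2=a_\tau^2\eta_\tau^2$. Since $\E\eta_\tau^2\le1$, \eqref{H2} holds in expectation with $L_{uV}=1$. The controls are Gaussian with bounded mean and variance, which gives \eqref{eq:mom}. Both solutions are functions of $B$, so all recouplings have the same law. Hence (ii) and (iii) apply, with $\alpha=1$ and $\rho=(3-\sqrt5)/2$.

On the other hand,
\[
v^\tau-\tilde v^\tau=-2\int_0^\tau e^{-2(\tau-t)}e^{-t}\eta_t\,dt
\]
is Gaussian. Its variance is positive for $\tau>0$, because $\E[\eta_t\eta_{t'}]>0$ for all $t,t'>0$. Thus $\Phi_\tau$ is an unbounded random variable while $\Phi_0=4$, and $\Phi_\tau>e^{-2\rho\tau}\Phi_0$ with positive probability for every $\tau>0$. Under bounds in expectation, the mean-square statement (ii) therefore cannot be replaced by the almost sure one.

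\end{document}
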